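# A short proof of feasibility and convergence for output-feedback rollout event-triggered control

Claude

*Autonomous unpublished manuscript*

**Abstract**—Rollout event-triggered control (ETC) selects control updates and transmission times by solving an optimal control problem. Wildhagen and Allgöwer proposed such a scheme for constrained linear plants with bounded disturbances, noisy outputs and a token bucket network. Given invariant error sets, suitable terminal ingredients and initial feasibility, they established recursive feasibility, robust constraint satisfaction and convergence to a tube around the origin. In this article, we give a short, self-contained proof for all three of their actuators. We show that their schedule constraint is a state constraint on a counter. Feasibility then needs no case analysis of schedules, and convergence follows from one cost identity, without rotated costs. One of their conditions on the horizon becomes unnecessary. We also correct one assertion: for the zero-order hold actuator, the stored input satisfies the original input constraint, but in general not the tightened one.

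**Index Terms**—Event-triggered control, model predictive control, networked control systems.

## I. Introduction

Event-triggered control (ETC) [2] saves communication in Networked Control Systems (NCSs) by transmitting only when needed. Rollout ETC [3], [4] leaves this decision to an optimal control problem (OCP), in which a limit on the traffic, such as a token bucket [5], can be imposed as a constraint. Building on tube-based model predictive control (MPC) [6], Wildhagen and Allgöwer [1] extended this approach to output feedback under bounded uncertainties. Their main results [1, Theorems 21 and 22] are recursive feasibility, robust constraint satisfaction and convergence.

The proof in [1] has several layers. The error is bounded separately for three actuators. An argument by contradiction, which tracks the varying horizon, bounds the time between transmissions. The schedule constraint is then checked in four cases, with one subcase left to the reader, and the remaining constraints are referred to [5], [8]. Convergence is derived from dissipativity and a rotated OCP, using [5], [9]. The precursor [7] for state feedback and the overview [10] of the undisturbed case also rely on economic MPC. We are not aware of a shorter treatment.

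In this article, we prove the results of [1] for the same controller without invoking any external result. First, we show that the schedule constraint holds exactly when a counter, propagated along the prediction, stays below the maximum inter-transmission interval $H$. This removes both the argument by contradiction and the case analysis, together with the requirement that the maximum horizon be at least $H$. Second, we write the three error feedbacks in one form, so that they share one error equation. Third, we read off the cost decrease directly from the objective. The hypotheses are otherwise those of [1]: invariant error sets, terminal ingredients, initial feasibility, and an $H$ no smaller than the base period of the token bucket.

Two points in the statement of [1] need attention. Its bound on the observer's stored input is false for the zero-order hold (ZOH) actuator, so we prove a corrected bound in that case. Moreover, one index in its schedule constraint is out of range, and we adopt the reading used in its proof. Section V gives a counterexample for the first point and settles the alternative reading for the second.

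The tools we use are known. The counter appears in [1], [7] as a parameter of the OCP. Treating elapsed time as a state is customary in NCSs [11], and bounds on it are known as peak age-of-information constraints, see, e.g., [12]. The shift argument is the classical one [13], in its form for cyclic horizons [5], [8]. Our error bound condenses the calculations of [1], which have precedents in [14], [15], and our cost identity expresses the dissipation inequality of [9, Section 5]. The contribution is the reduction of the proof to these elementary steps.

Section II recalls the NCS, and Section III bounds the errors. Section IV contains the controller and the two theorems. Examples follow in Section V and a summary in Section VI. The remaining proofs are collected in the Appendix.

We write $\mathbb N_{[a,b]}$ for the nonnegative integers in $[a,b]$, and $|x|_Q^2:=x^\top Qx$. The symbols $\oplus$ and $\ominus$ stand for the Minkowski sum and the Pontryagin difference. Convergence to a set means that the distance to it tends to zero.

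## II. NCS Architecture

The setup is that of [1], with some subscripts dropped.

### A. Plant

The plant is

$$x_p(k+1)=Ax_p(k)+Bu_p(k)+w(k),\qquad y(k)=Cx_p(k)+v(k).$$

The uncertainties satisfy $w(k)\in\mathbb W$ and $v(k)\in\mathbb V$, where both sets are compact, convex and contain the origin. The constraints are $x_p(k)\in\mathbb X_p$ and $u_p(k)\in\mathbb U_p$, where both sets are closed and contain the origin. The state and input are weighted by $Q\succ0$ and $R\succ0$. We abbreviate $B_i:=\sum_{j=0}^{i-1}A^jB$.

### B. Network and actuator

At each time, the controller decides whether to send an update $u_c$ to the actuator ($\gamma=1$) or not ($\gamma=0$). A token bucket with level $\beta$ limits the traffic. It gains $g$ tokens per step, pays $c$ per transmission and holds at most $b$, for integers $1\le g\le c\le b$. Its base period is $M:=\lceil c/g\rceil$.

The actuator keeps the latest update in $u_s$ and adds a locally computed term $u_e$, so that

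$$u_p=\gamma u_c+(1-\gamma)u_s+u_e .$$

### C. Overall NCS

With $x:=(x_p,u_s,\beta)$ and $u:=(u_c,\gamma,u_e)$, the NCS obeys $x(k+1)=f(x(k),u(k))+(w(k),0,0)$, where

$$f(x,u):=\big(Ax_p+Bu_p,\ \ \gamma u_c+(1-\gamma)u_s,\ \ \min\{\beta+g-\gamma c,\,b\}\big).$$

The overall constraint sets are

$$\mathbb X:=\mathbb X_p\times\mathbb U_p\times\mathbb N_{[0,b]},\qquad \mathbb U:=\{u\mid u_c+u_e\in\mathbb U_p,\ \gamma\in\{0,1\}\}.$$

## III. Bounding the Errors

### A. Observer and error feedback

The controller knows $u_s$ and $\beta$. Its observer state is $\hat x:=(\hat x_p,u_s,\beta)$, with

$$\hat x_p(k+1)=A\hat x_p(k)+Bu_p(k)+\delta(k),\qquad \delta(k):=L\big(y(k)-C\hat x_p(k)\big).$$

Predictions use the nominal system $\bar x^+=f(\bar x,\bar u)$, with state $\bar x=(\bar x_p,\bar u_s,\bar\beta)$ and input $\bar u=(\bar u_c,\gamma,0)$. Its plant input is

$$\bar u_p:=\gamma\bar u_c+(1-\gamma)\bar u_s=\bar u_s^+ .\tag{1}$$

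Let $e:=\hat x_p-\bar x_p$, let $K$ be a feedback gain, and let $t\le k$ be the latest transmission time. The three actuators of [1] are described by the following table.

| Actuator | $z(k)$ | $u_c(k)$ | $u_e(k)$ |
|---|---|---|---|
| ZOH | $e(t)$ | $\gamma(k)\big(\bar u_c(k)+Kz(k)\big)$ | $0$ |
| prediction-based | $(A+BK)^{k-t}e(t)$ | $\gamma(k)\bar u_c(k)$ | $Kz(k)$ |
| local measurement | $e(k)$ | $\gamma(k)\bar u_c(k)$ | $Kz(k)$ |

In [1], the second row is implemented as $z=\tilde x_p-\bar x_p$, where $\tilde x_p$ is reset to $\hat x_p$ at each transmission and then follows the undisturbed plant. The inputs of $\tilde x_p$ and $\bar x_p$ differ by $Kz$. Hence $z^+=(A+BK)z$, which gives the entry above.

### B. Bounds for the estimation and control errors

The following assumption is [1, Assumption 18] written out. The exponents in the sums are misprinted there as $i$; we use $j$, as do the calculations in [1, Appendices A–C].

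**Assumption 1.** There are gains $L,K$, an integer $H\ge M$, and sets $\Psi_p,\Omega_p$ containing the origin, with the following properties. First,

$$(A-LC)\Psi_p\oplus\mathbb W\oplus(-L\mathbb V)\subseteq\Psi_p .\tag{2}$$

Second, let $\Delta:=L(C\Psi_p\oplus\mathbb V)$. For the ZOH actuator with $F_i:=A^i+B_iK$, or for the prediction-based actuator with $F_i:=(A+BK)^i$,

$$F_i\Omega_p\oplus\bigoplus_{j=0}^{i-1}A^j\Delta\subseteq\Omega_p\qquad\text{for all } i\in\mathbb N_{[1,H]}.\tag{3}$$

For the local measurement actuator, (3) is replaced by

$$(A+BK)\Omega_p\oplus\Delta\subseteq\Omega_p .\tag{4}$$

Third, $\bar{\mathbb X}_p:=\mathbb X_p\ominus\Omega_p\ominus\Psi_p$ and $\bar{\mathbb U}_p:=\mathbb U_p\ominus K\Omega_p$ are closed and contain the origin.

We set $\Psi:=\Psi_p\times\{0\}\times\{0\}$. We set $\Omega:=\Omega_p\times K\Omega_p\times\{0\}$ for the ZOH actuator, and $\Omega:=\Omega_p\times\{0\}\times\{0\}$ for the other two.

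The observer is initialized with $x(0)-\hat x(0)\in\Psi$. The error $\epsilon:=x_p-\hat x_p$ obeys $\epsilon^+=(A-LC)\epsilon+w-Lv$, and $\delta=L(C\epsilon+v)$. By (2), whatever inputs are applied,

$$x(k)-\hat x(k)\in\Psi,\qquad \delta(k)\in\Delta\qquad\text{for all }k.\tag{5}$$

The next lemma bounds the control error between transmissions. It is proved in Appendix A.

**Lemma 2.** *Let Assumption 1 hold, and let $h\in\mathbb N_{[1,H]}$. Suppose that $\hat x(t)-\bar x(t)\in\Omega$, that $\gamma(t)=1$, that $\gamma(j)=0$ for $t<j<t+h$, and that $\bar x(j+1)=f(\bar x(j),\bar u(j))$ for $t\le j<t+h$. Then*

$$\hat x(j)-\bar x(j)\in\Omega\qquad\text{for } t\le j\le t+h,$$

$$u_p(j)=\bar u_p(j)+Kz(j),\quad z(j)\in\Omega_p\qquad\text{for } t\le j<t+h .$$

## IV. Robust Rollout ETC

### A. Preliminaries: the schedule constraint as a state constraint

The horizon is $N(k):=\overline N-(k\bmod M)$ with $\overline N\ge M$. The tightened constraint sets and the terminal region are

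$$\bar{\mathbb X}:=\bar{\mathbb X}_p\times\bar{\mathbb U}_p\times\mathbb N_{[0,b]},\qquad \bar{\mathbb U}:=\bar{\mathbb U}_p\times\{0,1\}\times\{0\},$$

$$\bar{\mathbb X}_f:=\bar{\mathbb X}_{f,p}\times\bar{\mathbb U}_p\times\mathbb N_{[c-g,b]},$$

with $\bar{\mathbb X}_{f,p}\subseteq\bar{\mathbb X}_p$ specified below.

Consider a schedule $(\gamma_0,\dots,\gamma_{N-1})$ with transmissions at $\tau_1<\dots<\tau_n$, and let $s$ count the silent steps immediately before it. The schedule belongs to the set $\Gamma_N^H(s)$ of [1] if either $s+N\le H-1$, or $n\ge1$ and

$$\tau_1\le H-s-1,\qquad \tau_{j+1}-\tau_j\le H\quad(1\le j<n),\qquad N-\tau_n\le H.\tag{6}$$

**Remark 3.** In [1, (21)], the last clause is printed as $N-\tau(n)\le H-1$, for a list $\tau$ indexed from $0$ to $n-1$. Condition (6) is the form used in [1, Appendix F]. The stricter reading $N-\tau_n\le H-1$ is treated in Section V-B.

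The simplification rests on the following observation.

**Lemma 4.** *Let $s_0:=s$ and*

$$s_{i+1}:=(1-\gamma_i)(s_i+1).\tag{7}$$

*Then the schedule lies in $\Gamma_N^H(s)$ if and only if $s_i\le H-1$ for all $i\in\mathbb N_{[0,N]}$.*

*Proof.* Prefix the schedule with $s$ zeros. As $s_i$ is the length of the run of zeros ending just before position $i$, the bound on the counter says that this word has no $H$ consecutive zeros. This is automatic if $s+N\le H-1$. Otherwise, it means that the word contains a one and that its runs of zeros have length at most $H-1$. These lengths are $s+\tau_1$, $\tau_{j+1}-\tau_j-1$ and $N-1-\tau_n$, which gives (6). ∎

### B. Rollout ETC algorithm

By Lemma 4, all constraints of the OCP except the initial condition are captured by one notion, which does not refer to the current time.

**Definition 5.** A *plan* $\pi$ of length $N$ consists of pairs $(\bar x_i,s_i)\in\bar{\mathbb X}\times\mathbb N_{[0,H-1]}$ for $0\le i\le N$ and inputs $\bar u_i\in\bar{\mathbb U}$ for $0\le i<N$, such that $\bar x_{i+1}=f(\bar x_i,\bar u_i)$, (7) holds, and $\bar x_N\in\bar{\mathbb X}_f$. For weights $S,P\succ0$, its cost is

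$$V(\pi):=|\bar u_{s,0}|_S^2+\sum_{i=0}^{N-1}\big(|\bar x_{p,i}|_Q^2+|\bar u_{p,i}|_R^2\big)+|\bar x_{p,N}|_P^2 .$$

Since $\gamma_i$ is binary, (1) shows that $V$ is the objective of [1]. The OCP of [1], denoted here by $\mathcal P(k)$, is therefore to minimize $V$ over all plans of length $N(k)$ with $s_0=s(k)$ and

$$\begin{cases}\hat x(k)-\bar x_0\in\Omega&\text{if }\gamma_0=1,\\ \bar x_0=\bar x^-(k)&\text{if }\gamma_0=0.\end{cases}\tag{8}$$

Here $\bar x^-(k)$ is the nominal state inherited from the previous step. Problem $\mathcal P(0)$ has the additional constraint $\gamma_0=1$, so $\bar x^-(0)$ is not needed.

**Algorithm 6** (Robust rollout ETC [1])**.**

0. Set $k=0$ and $s(0)=0$, and choose $\hat x(0)$ with $x(0)-\hat x(0)\in\Psi$.
1. Let $\pi_k$ solve $\mathcal P(k)$. From this plan, take $\bar x(k):=\bar x_0$, $\bar u(k):=\bar u_0$, $\bar x^-(k+1):=\bar x_1$ and $s(k+1):=s_1$.
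2. Apply the input $u(k)$ given by the table in Section III-A, measure $y(k)$, and update the observer.
3. Increase $k$ by one and return to Step 1.

As in [1], Step 1 presumes that the minimum is attained when the problem is feasible. Remark 12 shows that this is harmless.

### C. Theoretical properties: feasibility, constraint satisfaction and convergence

The conditions on the terminal ingredients are [1, Assumptions 15 and 16]. For a gain $K_f$, write $\Phi_i:=A^i+B_iK_f$.

**Assumption 7.** The set $\bar{\mathbb X}_{f,p}\subseteq\bar{\mathbb X}_p$ is closed and contains the origin. Moreover, $K_f\bar{\mathbb X}_{f,p}\subseteq\bar{\mathbb U}_p$, $\ \Phi_i\bar{\mathbb X}_{f,p}\subseteq\bar{\mathbb X}_p$ for $1\le i<M$, and $\Phi_M\bar{\mathbb X}_{f,p}\subseteq\bar{\mathbb X}_{f,p}$.

**Assumption 8.** $\ \Phi_M^\top P\Phi_M-P+\sum_{i=0}^{M-1}\Phi_i^\top Q\Phi_i+MK_f^\top RK_f\preceq0$.

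We need only two operations on plans. The following lemma is proved in Appendix B.

**Lemma 9.** *Let $\pi$ be a plan of length $N\ge1$.*

*(a) Deleting the first step of $\pi$ gives a plan $\pi'$ of length $N-1$, and*

$$V(\pi)-V(\pi')=|\bar x_{p,0}|_Q^2+|\bar u_{s,0}|_S^2+\bar u_{s,1}^\top(R-S)\bar u_{s,1}.\tag{9}$$

*(b) Under Assumptions 1 and 7, $\pi$ can be prolonged to a plan of length $N+M$. If Assumption 8 also holds, this can be done without increasing the cost.*

To state the main results, let $\hat{\mathbb X}:=(\mathbb X_p\ominus\Psi_p)\times\hat{\mathbb U}_p\times\mathbb N_{[0,b]}$, where $\hat{\mathbb U}_p:=\mathbb U_p$ for the ZOH actuator and $\hat{\mathbb U}_p:=\bar{\mathbb U}_p$ for the other two. Both theorems hold for each actuator and every admissible realization of $w$ and $v$. They are proved in Appendices C and D.

**Theorem 10** (Recursive feasibility and robust constraint satisfaction)**.** *Let Assumptions 1 and 7 hold, let $\overline N\ge M$, and let $\mathcal P(0)$ be feasible. Then, under Algorithm 6, for all $k\ge0$ the problem $\mathcal P(k)$ is feasible and*

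$$\hat x(k)\in\hat{\mathbb X},\qquad x(k)\in\mathbb X,\qquad u(k)\in\mathbb U,\qquad u_p(k)\in\mathbb U_p .$$

**Theorem 11** (Convergence)**.** *In addition to the hypotheses of Theorem 10, let Assumption 8 hold and let $R\succeq S\succ0$. Then*

$$\sum_{k=0}^\infty\big(|\bar x_p(k)|_Q^2+|\bar u_s(k)|_S^2\big)\le V(\pi_0).\tag{10}$$

*With $\mathbb A:=\{0\}\times\{0\}\times\mathbb N_{[0,b]}$, the state $\bar x(k)$ converges to $\mathbb A$, $\hat x(k)$ converges to $\mathbb A\oplus\Omega$, and $x(k)$ converges to*

$$\mathbb A\oplus\Omega\oplus\Psi\subseteq(\Omega_p\oplus\Psi_p)\times K\Omega_p\times\mathbb N_{[0,b]} .$$

**Remark 12.** If $\Omega$ is closed, a feasible $\mathcal P(k)$ has a minimizer. Indeed, for each of the finitely many schedules, $V$ is a positive definite quadratic form in $\bar x_{p,0}$, $\bar u_{s,0}$ and the transmitted updates, and these variables range over a closed set. In the spirit of [16], the proofs do not need minimizers at all. Theorem 10 holds for any feasible choice of the $\pi_k$. Theorem 11 holds whenever $\pi_{k+1}$ costs no more than the candidate built in Appendix C.

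**Remark 13.** Compared with [1, Theorems 21 and 22], the hypothesis $\overline N\ge H$ is dropped and $\hat{\mathbb U}_p$ is corrected for the ZOH actuator. For the local measurement actuator, the proofs also work with $H=\infty$, that is, without a schedule constraint. This recovers [1, Remark 23].

## V. Examples

The two scalar examples below concern only the wording of the results and are not used in their proofs. In both, $\mathbb X_p=\mathbb R$, $\mathbb U_p=[-1,1]$, $B=C=1$, $L=A$, and $\mathbb W=\mathbb V=\Psi_p=\bar{\mathbb X}_{f,p}=\{0\}$.

### A. The stored input of the ZOH actuator

In [1, Theorem 21], the bound $\hat x(k)\in\hat{\mathbb X}$ is asserted with $\hat{\mathbb U}_p=\bar{\mathbb U}_p$ for all actuators. For the ZOH actuator, take

$$A=1,\quad K=K_f=-1,\quad \Omega_p=[-1,1],\quad g=c=b=1,\quad H=\overline N=2 .$$

Then $M=1$, $F_1=0$, $F_2=-1$ and $\bar{\mathbb U}_p=\{0\}$, so Assumptions 1 and 7 hold.

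Let $x(0)=\hat x(0)=(1,0,1)$. The plan that stays at $\bar x_p=0$ and transmits zero at every step is feasible. Every feasible plan has zero inputs and ends at $\bar x_p=0$, so it also starts at $\bar x_p=0$. Hence $e(0)=1$ and $u_s(1)=Ke(0)=-1\notin\bar{\mathbb U}_p$. The printed bound thus fails, because the stored input already contains the error feedback.

### B. The stricter reading of the schedule constraint

Requiring $N-\tau_n\le H-1$ in (6) adds to Definition 5 the condition that $s_N\le H-2$ or $s_0+N\le H-1$. Deleting a first step preserves this condition, since $s_1\le s_0+1$. The prolongation in Appendix B ends with the counter at $M-1$. For $H>M$, both theorems therefore hold under this reading as well, with the same proofs.

For $H=M$, recursive feasibility can fail under this reading. Take

$$A=-2,\quad K=K_f=0,\quad \Omega_p=\{0\},\quad g=1,\quad c=b=H=M=2,\quad \overline N=3,$$

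and $x(0)=\hat x(0)=(3/8,0,2)$. Assumptions 1 and 7 hold, and all errors vanish.

Each predicted schedule must now end with a transmission. The terminal bound $\bar\beta\ge1$ forbids a transmission in the step before it. The schedules at $k=0,1,2$ are thus $(1,0,1)$, $(0,1)$ and $(1,0,1)$, where the last one begins with a transmission because $s(2)=1$.

With the schedule $(1,0,1)$, the origin can be reached from $x_p$ exactly when $|4x_p-\bar u_c|\le1/2$ for some $|\bar u_c|\le1$, that is, when $|x_p|\le3/8$. So $\mathcal P(0)$ is feasible and forces $x_p(2)=1/2$, which makes $\mathcal P(2)$ infeasible.

## VI. Summary and Outlook

We have reproved the guarantees of [1] under its assumptions on the error sets and terminal ingredients, with a corrected bound on the stored ZOH input. Once the counter is part of the predicted state, it suffices to bound the error between two transmissions and to shorten or prolong a plan. It would be interesting to apply the same reduction to other traffic specifications that have a finite-state description.

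## Appendix

### A. Proof of Lemma 2

Shift time so that $t=0$. The levels $\beta$ and $\bar\beta$ start equal and follow the same recursion, so they stay equal. The transmission overwrites $u_s$ and $\bar u_s$, which are then held. For $1\le i\le h$, the difference $u_s(i)-\bar u_s(i)$ is therefore $Ke(0)\in K\Omega_p$ for the ZOH actuator and zero otherwise. This settles the last two components of $\hat x-\bar x$.

Since $u_p(i)=u_s(i+1)+u_e(i)$ and $\bar u_p(i)=\bar u_s(i+1)$, we also obtain $u_p(i)=\bar u_p(i)+Kz(i)$ for all three actuators. Consequently,

$$e(i+1)=Ae(i)+BKz(i)+\delta(i),\qquad 0\le i<h,$$

where $\delta(i)\in\Delta$ by (5).

For the local measurement actuator, $z=e$, and (4) keeps $e$ in $\Omega_p$. For the other two, $F_0=I$ and $F_{i+1}e(0)=AF_ie(0)+BKz(i)$, so induction gives

$$e(i)=F_ie(0)+\sum_{j=0}^{i-1}A^j\delta(i-1-j).$$

This lies in $\Omega_p$ by (3). Finally, $z(i)$ equals $e(0)$ or $F_ie(0)$, and the latter lies in $\Omega_p$ by (3) because $0\in\Delta$. ∎

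### B. Proof of Lemma 9

(a) The conditions on $\pi'$ are among those on $\pi$. Passing to $\pi'$ removes $|\bar u_{s,0}|_S^2+|\bar x_{p,0}|_Q^2+|\bar u_{p,0}|_R^2$ from the cost and adds $|\bar u_{s,1}|_S^2$. Since $\bar u_{p,0}=\bar u_{s,1}$ by (1), we obtain (9).

(b) Let $\xi:=\bar x_{p,N}\in\bar{\mathbb X}_{f,p}$. Append the input $(K_f\xi,1,0)$, followed by $M-1$ zero inputs. All of these lie in $\bar{\mathbb U}$. Since $\bar\beta_N\ge c-g$, after $i\in\mathbb N_{[1,M]}$ appended steps we have

$$\bar x_p=\Phi_i\xi,\qquad \bar u_s=K_f\xi,\qquad s=i-1,\qquad \min\{(i-1)g,\,b\}\le\bar\beta\le b .$$

By Assumption 7 and $M\le H$, these states lie in $\bar{\mathbb X}\times\mathbb N_{[0,H-1]}$. The last nominal state lies in $\bar{\mathbb X}_f$, because $Mg\ge c$ and $b\ge c$. The cost changes by

$$|\Phi_M\xi|_P^2-|\xi|_P^2+\sum_{i=0}^{M-1}|\Phi_i\xi|_Q^2+M|K_f\xi|_R^2,$$

which is nonpositive under Assumption 8. ∎

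### C. Proof of Theorem 10

Suppose that feasible plans $\pi_0,\dots,\pi_k$ have been applied. Let $t\le k$ be the latest transmission time, which exists because $\gamma(0)=1$. Then $k-t=s(k+1)\le H-1$, since $s(k+1)$ is a counter value of the plan $\pi_k$. By (8), $\hat x(t)-\bar x(t)\in\Omega$, and the nominal state is not reset at the times $t+1,\dots,k$. Lemma 2 with $h=k+1-t$ and final nominal state $\bar x^-(k+1)$ gives

$$\hat x(k)-\bar x(k)\in\Omega,\qquad u_p(k)-\bar u_p(k)=Kz(k)\in K\Omega_p,\tag{11}$$

$$\hat x(k+1)-\bar x^-(k+1)\in\Omega .\tag{12}$$

We now build a candidate for $\mathcal P(k+1)$. If $M$ divides $k+1$, prolong $\pi_k$ by Lemma 9(b). In either case, delete the first step. The result is a plan of length $N(k+1)$ that starts at $(\bar x^-(k+1),s(k+1))$. By (12), this initial state satisfies the requirements in both lines of (8). Hence $\mathcal P(k+1)$ is feasible. By induction, feasibility and (11) hold for all $k$.

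It remains to undo the tightening. From $\bar x(k)\in\bar{\mathbb X}$ and (11), we get $\hat x(k)\in\bar{\mathbb X}\oplus\Omega\subseteq\hat{\mathbb X}$. Then (5) gives $x(k)\in\hat{\mathbb X}\oplus\Psi\subseteq\mathbb X$. From $\bar u_p(k)\in\bar{\mathbb U}_p$ and (11), we get $u_p(k)\in\mathbb U_p$. Finally, $u_c(k)+u_e(k)$ equals $u_p(k)$ if $\gamma(k)=1$. Otherwise it lies in $K\Omega_p$, which is contained in $\mathbb U_p$ because $0\in\bar{\mathbb U}_p$. Thus $u(k)\in\mathbb U$. ∎

### D. Proof of Theorem 11

The plan $\pi_{k+1}$ costs no more than the candidate from Appendix C. By Lemma 9 and $R\succeq S$,

$$V(\pi_{k+1})\le V(\pi_k)-|\bar x_p(k)|_Q^2-|\bar u_s(k)|_S^2 .$$

Summing over $k$ and using $V\ge0$ gives (10). As $Q,S\succ0$, both $\bar x_p(k)$ and $\bar u_s(k)$ tend to zero, so $\bar x(k)$ converges to $\mathbb A$. The other two claims follow from $\hat x(k)-\bar x(k)\in\Omega$ and $x(k)-\hat x(k)\in\Psi$, which hold by (11) and (5). ∎
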